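# Hiring a Crowd with Bounded Rationality: How the Minimum Budget Depends on the Cognitive Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the crowdsourcing model of Shao, Cheung, and Huang, a requester posts tasks with equally shared rewards, and $N$ workers select among them according to a Poisson *cognitive hierarchy* with average level $\tau$. We ask what it costs to hire a fixed fraction $\theta\in(e^{-\tau},1)$ of these workers. The requester chooses the number of tasks, their quality requirements, and their rewards. Every reward must cover one worker's cost, and we exclude a null set of rewards that create ties between non-identical tasks. In units of one worker's cost, fully rational workers require a budget of $\theta N$. Under the cognitive hierarchy, we show that the minimum budget has order $\sqrt N$ for every fixed $\tau$. It then *falls* as the crowd becomes more sophisticated, reaching order $\sqrt{\ln N}$ at $\tau=\ln N-\frac12\ln\ln N+O(1)$. It is asymptotic to $\sqrt{\tau\ln(N^2/\tau)}$ for $\ln N\ll\tau\ll N^2$, and to $\theta N$ for $\tau\gg N^2$. We obtain the exact leading constant outside two transition windows, and the order inside them. For fixed tasks and homogeneous workers, we also show that the growth exponent of participation is a sawtooth function of $\tau/\ln N$, away from its jump points.

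## I. Introduction

### A. Motivations

When a reward is shared equally, a worker must predict how many others will select the same task. Shao, Cheung, and Huang [1] modeled this prediction with the *cognitive hierarchy* (CH) theory [2]. A level-0 worker selects an eligible task at random. A level-$k$ worker responds optimally to a crowd that he believes to consist of levels $0,\dots,k-1$. The levels follow a Poisson distribution with mean $\tau$.

The simulations in [1] show that a requester can earn more in this *bounded rational* (BR) model than in the *fully rational* (FR) model. In a large crowd, she eventually offers minimal rewards and relies on the level-0 workers. This suggests that cheap labor comes from an $e^{-\tau}$ fraction of the crowd, and that it disappears quickly as $\tau$ grows.

However, the multi-task model gives the requester two further instruments. First, additional tasks spread the level-0 workers thinly, so each task looks emptier to everyone else. Second, a task that looks profitable attracts an entire level at once. These instruments act on the strategic workers, and they lead to the following questions:

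- What is the smallest budget that hires a given fraction of the crowd?
- Is a more sophisticated crowd more expensive?
- How large must $\tau$ be before the FR model predicts the correct budget?

### B. Contributions

We keep the continuous worker counts, the uniform level-0 behavior, and the minimum reward of [1]. We let the requester choose the number of tasks. We minimize over *regular* designs, in which no level divides a quality class between non-identical tasks. Almost every reward vector is regular.

- *Minimum budget:* We prove the matching upper and lower bounds in Table I. They allow arbitrary positive task costs, and either homogeneous workers or two quality classes in fixed proportions.
- *The cheapest crowd:* Fix $\tau_0>\ln(1/\theta)$, so that level-0 workers alone are not enough. Over all $\tau\ge\tau_0$, the lowest budget is asymptotic to $2\Phi^{-1}\big(\frac{1+\theta}2\big)\sqrt{\ln N}$, where $\Phi$ is the standard normal distribution function.
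- *Fixed tasks:* With homogeneous workers, fixed tasks and rewards, and $\tau=t\ln N$ for a non-integer $t>0$, the number of participants is $N^{1-(t-\lfloor t\rfloor)+o(1)}$.

**Table I.** Minimum budget for hiring $\theta N$ workers. Here $L=\ln(N/\sqrt\tau)$, and $J_\tau$, $J_\infty$, and $h$ are defined in Section IV.

| Average cognitive level | Minimum budget |
|---|---|
| $\tau$ fixed, $e^{-\tau}<\theta$ | $\sim2\sqrt{J_\tau(\theta)Ne^{-\tau}}$ |
| $\tau\to\infty$ and $L-\tau\to\infty$ | $\sim2\sqrt{J_\infty(\theta)Ne^{-\tau}\sqrt\tau}$ |
| $\tau-L$ bounded | $\Theta(\sqrt{\ln N})$ |
| $\tau-L\to\infty$ and $L\to\infty$ | $\sim h^{-1}(\min\{L,\tau-L\})$ |
| $\tau=\Theta(N^2)$ | $\Theta(N)$ |
| $\tau/N^2\to\infty$ | $\sim\theta N$ |

Section II reviews related work, and Section III gives the model. Section IV states the results on the minimum budget, and Section V treats fixed tasks. Section VI gives an example, and Section VII concludes. The proofs are in the Appendix.

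## II. Literature Review

Incentive design for crowdsourcing has mostly assumed rational workers. For example, Ghosh and McAfee [3] study rewards when entry is endogenous, and Shin *et al.* [4] study pricing with bonuses.

Camerer *et al.* [2] introduce the Poisson CH model and apply it to market entry, which is essentially the one-task case of the recursion below. Shao *et al.* [1] introduce the multi-task model that we use, and theirs is the closest work. They prove convergence to the Nash equilibrium as $\tau\to\infty$ in a fixed game with homogeneous workers and full participation. They also observe that a whole level can overshoot the equilibrium load of a task, and they optimize the BR rewards numerically. Our constructions build on their overshoot observation. Lin [5] proves a related convergence result for dirty-faces games. These convergence results hold the game fixed, whereas our requester adapts it to $N$ and $\tau$.

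In behavioral mechanism design, Crawford *et al.* [6] give auctions that exploit level-$k$ beliefs. De Clippel *et al.* [7] study implementation under various level-0 behaviors. The idea that a designer can steer uniform level-0 play through her choice of action sets appears in their work, and our decoy tasks are an instance of it. To our knowledge, the minimum budget for hiring a CH population has not been determined before.

## III. System Model

### A. Stage I: The Requester's Design

There are $N$ workers. A fixed fraction $a\in[0,1)$ have high quality, and the rest have low quality. Let $\alpha$ be the share of the smallest nonempty class. Thus $\alpha=1$ if $a=0$, and $\alpha=\min\{a,1-a\}$ otherwise.

Task $m$ costs a worker $c_m>0$. A *design* consists of a number $M\ge1$ of tasks, together with a reward $R_m$ and a quality requirement for each $m\le M$. All workers are eligible for a *low* task. Only high quality workers are eligible for a *high* task, and such tasks are allowed only if $a>0$. As in [1, Section V], we require $R_m\ge c_m$.

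We define the *capacity* of task $m$ and the *budget* by
$$n_m=\frac{R_m}{c_m}\ge1,\qquad B=\sum_{m=1}^M n_m\ge M.$$
With a common cost $c$, the total payment is $cB$. In the FR model, at most $n_m$ workers select task $m$, and hiring $\theta N$ workers takes a budget of exactly $\theta N$.

### B. Stage II: The Workers' Task Selections

Let
$$f(k)=e^{-\tau}\frac{\tau^k}{k!},\qquad F(k)=\sum_{j\le k}f(j),\qquad\Lambda=Ne^{-\tau}.$$
Levels have distribution $f$ in each quality class, so $\Lambda$ is the number of level-0 workers. Worker counts are real numbers. Let $S_m(k)$ be the *load* of task $m$ from levels $0,\dots,k$.

Level-0 workers spread uniformly over their eligible tasks, if they have any. Hence
$$S_m(0)\ge\Lambda/M\ \text{ for a low task},\qquad S_m(0)=a\Lambda/M\ \text{ for a high task}.\tag{1}$$

A worker of level $k\ge1$ expects the payoff $R_mF(k-1)/S_m(k-1)-c_m$ from task $m$. This payoff is nonnegative exactly when
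$$S_m(k-1)\le n_mF(k-1).\tag{2}$$
We then call the task *open* at level $k$, and otherwise *closed*. Each quality class selects its best eligible open task and splits equally in case of ties. It stays out if it has no eligible open task. This is the procedure of [1, Algorithm 2], run over all levels.

The *turnout* is $T=\sum_mS_m(\infty)$. A level $k\ge1$ is *active* if some task is open at that level, or equivalently, if some of its workers participate.

### C. The Hiring Problem

Tasks with the same cost, reward, and requirement always have the same load. We group them into a *bundle*. The load and capacity of a bundle are the sums over its tasks, so (2) applies to bundles too.

**Definition 1.** A design is *regular* if, at every level $k\ge1$, each quality class selects tasks from at most one bundle.

Fix all parameters except the rewards. Every load $S_m(k)$ is a rational combination of finitely many of the numbers $aNf(j)$ and $(1-a)Nf(j)$. A payoff tie between two tasks therefore places the reward vector on one of countably many hyperplanes. Hence *almost every reward vector produces no ties at all*, and is regular.

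**Problem 1 (The Requester's Hiring Problem).** For $\theta\in(0,1)$, determine
$$B^*=\inf\{B:\text{ the design is regular and }T\ge\theta N\}.$$

Throughout, $\theta$ and $a$ are fixed, $N\to\infty$, and $\tau$ may depend on $N$. We write
$$L=\ln(N/\sqrt\tau),\qquad\ell=\min\{L,\tau-L\},$$
so that $\Lambda=\sqrt\tau\,e^{L-\tau}$.

## IV. The Minimum Budget

### A. Low Average Cognitive Level

For a sequence $x=(x_k)_{k\ge1}$ with entries in $\{0,a,1\}$, define
$$J(x)=\sum_{k\ge1}\frac{x_k}{F(k-1)},\qquad J_\tau(\theta)=\min\Big\{J(x):f(0)+\sum_{k\ge1}x_kf(k)\ge\theta\Big\}.$$
Here $x_k$ is the fraction of level $k$ that the requester targets.

Let $\varphi$ be the standard normal density. The function $\varphi\Phi$ is strictly log-concave and vanishes at $\pm\infty$. Hence there is a unique $\gamma>0$ for which the interval $A_\theta=\{z:\varphi(z)\Phi(z)\ge\gamma\}$ has normal probability $\theta$. Define
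$$J_\infty(\theta)=\int_{A_\theta}\frac{dz}{\Phi(z)},$$
which is continuous in $\theta$.

**Theorem 1.** *(a) If $\tau$ is fixed and $e^{-\tau}<\theta$, then*
$$B^*\sim2\sqrt{J_\tau(\theta)\,Ne^{-\tau}}.$$
*(b) If $\tau\to\infty$ and $L-\tau\to\infty$, then*
$$B^*\sim2\sqrt{J_\infty(\theta)\,Ne^{-\tau}\sqrt\tau}.$$

The requester posts about $M$ decoy tasks with minimal rewards, and one further task for each targeted level. Level $k$ expects only about $\Lambda/(MF(k-1))$ workers on an unused low task, so that capacity is enough to attract it. The budget is about $M+J(x)\Lambda/M$, which she minimizes over $M$ and $x$. Appendices A and B show that no design is asymptotically cheaper.

### B. Intermediate Average Cognitive Level

The function
$$h(d)=d+(\tau-d)\ln(1-d/\tau),\qquad0\le d\le\tau,$$
increases from $0$ to $\tau$.

**Theorem 2.** *If $\ell\to\infty$, then the minimum budget over regular designs satisfies*
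$$B^*\sim D:=h^{-1}(\ell).$$
*We have $\sqrt{\tau\ell}\le D\le\sqrt{2\tau\ell}$, and $D\sim\sqrt{2\tau\ell}$ if $\ell=o(\tau)$. In particular,*
$$B^*\sim\sqrt{\tau\ln(N^2/\tau)}\qquad\text{for }\ln N\ll\tau\ll N^2.$$

A set of $O(\sqrt\tau)$ levels near $\tau$ contains $\theta N$ workers, so one might expect $O(\sqrt\tau)$ tasks to suffice. The obstacle is that even a minimal reward attracts the sparse levels below $\tau$, and these levels use up the tasks. Theorem 2 says that tuning rewards and quality requirements does not avoid this loss. It is asymptotically optimal to post about $D$ nearly minimal tasks, one for each level from $\tau-D$ onward. The proof is in Appendix C.

### C. High Average Cognitive Level and the Transitions

**Theorem 3.** *(a) If $\tau/N^2\to\infty$, then $B^*\sim\theta N$. (b) If $\tau\to\infty$ and $|\ell|$ is bounded, then $B^*=\Theta(\sqrt\tau)$.*

The largest level contains about $N/\sqrt{2\pi\tau}$ workers. Thus the budget returns to order $N$ only when every level contains a bounded number of workers. The proof is in Appendix D.

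### D. Which Crowd Is the Cheapest?

**Theorem 4.** *Fix $\tau_0>\ln(1/\theta)$, and let $z_\theta=\Phi^{-1}\big(\frac{1+\theta}2\big)$. Then*
$$\inf_{\tau\ge\tau_0}B^*\sim2z_\theta\sqrt{\ln N}.$$
*For $\tau\ge\tau_0$, we have $B^*=O(\sqrt{\ln N})$ if and only if $\tau=\ln N-\frac12\ln\ln N+O(1)$.*

The proof is in Appendix E.

**Observation 1.** A more sophisticated crowd can be far cheaper to hire. The cheapest crowds in Theorem 4 contain only $\Theta(\sqrt{\ln N})$ level-0 workers.

Regularity is needed only for the lower bound of Theorem 2 and, through it, for the "only if" part of Theorem 4. The other statements also hold for the infimum over all designs. For that infimum, in the range of Theorem 2, we prove only the bounds $\Omega(\sqrt\tau)$ and $(1+o(1))D$.

## V. A Fixed Set of Tasks

Participation is non-monotone in $\tau$ even when the number of tasks is fixed. Write $t\bmod b=t-b\lfloor t/b\rfloor$.

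**Theorem 5.** *Fix $M$, and let all tasks be low, with capacities $n_m=N^{\beta_m+o(1)}$ for constants $\beta_m\in[0,1)$. Let $\tau=t\ln N$ for a constant $t>0$. If $t/(1-\beta_m)$ is not an integer, then*
$$S_m(\infty)=N^{\,1-(t\bmod(1-\beta_m))+o(1)}.$$

Each time a level selects task $m$, the task stays closed until $F$ has grown by a factor of about $N/n_m$. The final load depends on how close the last reopening comes to the bulk of the crowd. With fixed rewards, the turnout is $N^{0.1+o(1)}$ at $\tau=0.9\ln N$, but $N^{0.9+o(1)}$ at $\tau=1.1\ln N$. The proof is in Appendix F.

## VI. Numerical Example

Consider $N=10^6$ homogeneous workers, a common cost, and $\theta=0.9$. We take $\tau=1.5$, the typical empirical value reported in [2].

Each of the levels $1,2,3$ holds more than $10\%$ of the crowd, so all three must be targeted. They suffice, because $F(3)\approx0.934$. Hence
$$e^{-\tau}J_\tau(0.9)=1+\frac1{2.5}+\frac1{3.625}\approx1.676,$$
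and the formula in Theorem 1(a) gives about $2589$.

Now post $1300$ tasks. Three have capacities $770$, $308$, and $213$, and the others have capacity $1$. On a task used only by level 0, levels $1$, $2$, and $3$ expect about $769.2$, $307.7$, and $212.2$ workers, respectively. They therefore select the three larger tasks in turn.

**Observation 2.** In this example, rewards that would hire $2588$ fully rational workers hire about $934{,}000$ bounded rational workers. Only about $223{,}000$ of them are at level 0.

## VII. Conclusions and Future Work

We determined the minimum budget, over regular designs, for hiring a fixed fraction of a CH crowd. As $\tau$ grows, this budget falls from order $\sqrt N$ to order $\sqrt{\ln N}$, and it returns to order $N$ when $\tau$ reaches order $N^2$.

The leading constants throughout the two transition windows remain open, as does the value of deliberately engineered ties in the range of Theorem 2. In that range, beliefs can involve loads smaller than one worker, so a model with integer populations would also be of interest. Finally, the decoy design gives an experimental test of uniform level-0 behavior, on which it relies.

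## Appendix

Asymptotic inequalities are asserted for all large $N$. The symbol $\kappa$ denotes a positive constant that may change between occurrences. We use the central and local limit theorems: as $\tau\to\infty$, uniformly in $k$,
$$F(k)=\Phi\Big(\frac{k-\tau}{\sqrt\tau}\Big)+o(1),\qquad\sqrt\tau f(k)=\varphi\Big(\frac{k-\tau}{\sqrt\tau}\Big)+o(1).\tag{3}$$
In particular, $f(k)\le1/\sqrt\tau$ for all $k$ when $\tau$ is large.

### A. A Lower Bound for All Designs

**Lemma 1.** *For every design, regular or not, there is a sequence $x$ with entries in $\{0,a,1\}$, at most $M$ of them nonzero, such that*
$$T\le\Lambda+B+N\sum_kx_kf(k),\qquad B^2\ge4J(x)\,(\Lambda-B/\alpha).\tag{4}$$

*Proof.* Let $k_m$ be the largest positive level that selects task $m$, when there is one. Set $x_k=1$ if $k=k_m$ for some low task. Otherwise, set $x_k=a$ if $k=k_m$ for some high task. Set $x_k=0$ in all remaining cases.

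If $k_m$ exists, then $S_m(k_m-1)\le n_m$ by (2). If infinitely many levels select task $m$, then $S_m(\infty)\le n_m$. So task $m$ has at most $n_m$ workers outside levels $0$ and $k_m$. Moreover, at most $Nx_kf(k)$ workers of level $k$ select tasks with $k_m=k$. This proves the first inequality.

For each $k$ with $x_k>0$, pick one task that determines $x_k$. These tasks are distinct. By (1) and (2), the task picked for $k$ has capacity at least $x_k\Lambda/(MF(k-1))$. There are at most $J(x)/\alpha$ picked tasks, and every other task has capacity at least $1$. Using $M\le B$, we obtain
$$B\ge M-\frac{J(x)}\alpha+\frac{J(x)\Lambda}M\ge M+\frac{J(x)(\Lambda-B/\alpha)}M.$$
If $\Lambda>B/\alpha$, the second inequality follows from the inequality of arithmetic and geometric means. Otherwise it is trivial. ∎

For large $\tau$, Lemma 1 gives $T\le\Lambda+B+BN/\sqrt\tau$. Hence every design with $T\ge\theta N$ satisfies
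$$B\ge\frac{(\theta-e^{-\tau})N}{1+N/\sqrt\tau}.\tag{5}$$

### B. Proof of Theorem 1

*Step 1: Properties of $J_\tau$.* The set of sequences $x$ is compact in the product topology. On it, $\sum_kx_kf(k)$ is continuous and $J$ is lower semicontinuous. Hence the minimum defining $J_\tau(\theta)$ is attained, and the nondecreasing function $J_\tau$ is left continuous. The minimum is finite because $\theta<1$.

Next, we show that $J_\tau(\theta)/\sqrt\tau\to J_\infty(\theta)$ as $\tau\to\infty$. For $\theta'>\theta$, put $x_k=1$ if $(k-\tau)/\sqrt\tau\in A_{\theta'}$, and $x_k=0$ otherwise. By (3), this sequence is eventually feasible, and $J(x)/\sqrt\tau\to J_\infty(\theta')$. Letting $\theta'\downarrow\theta$ gives the upper bound.

Conversely, with $\gamma$ as in the definition of $A_\theta$, every feasible $x$ satisfies
$$\frac{J(x)}{\sqrt\tau}\ge\frac{\theta-f(0)}\gamma-\frac1{\sqrt\tau}\sum_{k\ge1}\Big(\frac{\sqrt\tau f(k)}\gamma-\frac1{F(k-1)}\Big)^+.$$
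A nonzero summand has $\sqrt\tau f(k)\ge\gamma$, and hence $|k-\tau|=O(\sqrt\tau)$. By (3), the right side tends to
$$\frac\theta\gamma-\int_{A_\theta}\Big(\frac\varphi\gamma-\frac1\Phi\Big)dz=J_\infty(\theta).$$

Write $J=J_\tau(\theta)$. In both cases of the theorem we now have
$$\alpha\le J=o(\Lambda),\qquad J_\tau(\theta-o(1))\sim J.\tag{6}$$
In case (a), the last relation is left continuity. In case (b), it follows from the monotonicity of $J_\tau$ and the continuity of $J_\infty$.

*Step 2: Upper bound.* Let $x$ attain $J$. Post $M_0=\lceil\sqrt{J\Lambda}\rceil$ low tasks with capacities just above $1$. For each $k$ with $x_k>0$, add a target task, which is low if $x_k=1$ and high if $x_k=a$.

Then $M\le M_0+J/\alpha\le\alpha\Lambda$. So the target $m$ of level $k$ satisfies $1\le S_m(0)\le x_k\Lambda/M_0$. Choose its capacity near the left end of the interval
$$\frac{S_m(0)}{F(k-1)}<n_m<\frac{S_m(0)}{F(k-2)},$$
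whose right end is infinite when $k=1$. All capacities range over open intervals, so we can choose them without ties.

This target is closed at levels $1,\dots,k-1$, and it is open at level $k$. Hence all level-$k$ workers who are eligible for it participate in some task. All level-0 workers participate as well, so $T\ge\theta N$. Therefore
$$B^*\le M_0+J\Lambda/M_0\le2\sqrt{J\Lambda}+1.$$

*Step 3: Lower bound.* Consider a design with $T\ge\theta N$ and $B\le2\sqrt{J\Lambda}+2$. By (6), $B=o(\Lambda)$. The sequence in Lemma 1 satisfies $J(x)\ge J_\tau(\theta-B/N)\sim J$. Thus (4) gives $B\ge(2-o(1))\sqrt{J\Lambda}$. ∎

### C. Proof of Theorem 2

*1) Preliminaries.* The expansion
$$h(d)=\sum_{i\ge2}\frac{d^i}{i(i-1)\tau^{i-1}}$$
shows that $h$ is convex, that $h(d)/d^2$ is nondecreasing, and that
$$\frac{d^2}{2\tau}\le h(d)\le\frac{d^2}\tau,\qquad h'(d)\ge\frac{2h(d)}d\ge\frac d\tau.\tag{7}$$
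It also gives $h(d)\sim d^2/(2\tau)$ when $d=o(\tau)$. The stated estimates for $D$ follow.

Since $\ell\le\tau/2<h(0.82\tau)$, we have $\tau\to\infty$ and $D<0.82\tau$. We also have $\sqrt\tau=o(D)$ and $D/\ell=o(\sqrt\tau)$.

For an integer $k=\tau-d\in[0,\tau]$, the Chernoff bound and Stirling's formula give
$$F(k)\le e^{-h(d)},\qquad f(k)\ge\frac{\kappa e^{-h(d)}}{\sqrt\tau}.\tag{8}$$
If $d\le0.82\tau$, then also
$$F(k-1)\ge\frac{\kappa e^{-h(d)}}{1+d/\sqrt\tau}.\tag{9}$$
To see this, sum the second bound in (8) over the $\lceil\tau/(\sqrt\tau+d)\rceil$ levels just below $k$. Over these levels $h$ changes by $O(1)$, because $h'(u)=O(u/\tau)$ for $u\le0.9\tau$.

Define $Z>0$ by $Z^{-2}=\min\{\theta/2,1-\theta\}$. Let $W$ be the set of levels within distance $Z\sqrt\tau$ of $\tau$. By Chebyshev's inequality, the levels outside $W$ have total probability at most $Z^{-2}$. By (3), $F(k-1)\ge\kappa$ and $f(k)\ge\kappa/\sqrt\tau$ for $k\in W$.

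Fix $\varepsilon\in(0,0.1)$.

*2) Upper bound.* Post $M$ low tasks with capacities in $(1,1+\varepsilon)$ and no ties. Each active level then selects a single task, and all its workers participate. Let $T_j=\sum_mS_m(j)$.

Suppose that level $r$ is inactive and $0\le j<r$. At least $M-(r-j)$ tasks are selected by no level strictly between $j$ and $r$. These tasks are closed at level $r$, so each has load above $F(r-1)$. Their total load is at most $T_j$. Hence
$$M\le r-j+\frac{T_j}{F(r-1)}.\tag{10}$$
Also, if $2F(j)<\Lambda/M$, then no task opens at levels $1,\dots,j$. That is,
$$2F(j)<\Lambda/M\quad\Longrightarrow\quad T_j=\Lambda.\tag{11}$$

Take $M=\lceil(1+2\varepsilon)D\rceil$ and $j=\lfloor\tau-(1+\varepsilon)D\rfloor\ge0$. By (8), $F(j)\le e^{-(1+\varepsilon)^2\ell}$. There are two cases:

- If $\ell=L$, then $T_j\le NF(j)\le\sqrt\tau$.
- If $\ell=\tau-L$, then $\Lambda/M\ge\kappa e^{-\ell}/\sqrt\ell>2F(j)$. By (11), $T_j=\Lambda\le\sqrt\tau$.

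If some $r\in W$ were inactive, (10) would give $M\le(1+\varepsilon)D+O(\sqrt\tau)$, which is false. So all levels in $W$ participate, and $T\ge\theta N$. Therefore $B^*\le(1+\varepsilon)\lceil(1+2\varepsilon)D\rceil$.

*3) Lower bound.* Suppose that, along a subsequence, there are regular designs with $T\ge\theta N$ and $B\le(1-3\varepsilon)D$. We will find an inactive level below $W$ and show that too few bundles remain usable after it. We write $n_g$ and $S_g$ for the capacity and load of a bundle $g$.

*Step 1: Many bundles are needed.* Let $I$ be the set of levels in $[\tau-(1-2\varepsilon)D,\ \tau+Z\sqrt\tau]$. By (8), the bound for $f$ on $W$, and $L\ge\ell$, every $k\in I$ satisfies
$$\alpha Nf(k)\ge\kappa e^{\ell-(1-2\varepsilon)^2\ell}\ge\ell.$$
By regularity, a bundle selected by level $k$ receives at least $\alpha Nf(k)$ workers from that level. A bundle whose load exceeds its capacity is closed forever. Therefore
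$$\text{bundle }g\text{ is selected by at most }1+n_g/\ell\text{ levels in }I.\tag{12}$$

It follows that $I$ contains at most $B+B/\ell$ active levels. However, $I$ contains $(1-2\varepsilon-o(1))D$ levels below $W$, so one of these is inactive. Let $r=\tau-d$ be the largest inactive level below $W$. Then
$$Z\sqrt\tau<d\le(1-2\varepsilon)D.$$

All levels strictly between $r$ and $W$ are active. The levels in $W$ supply at least $\theta N/2$ participants, so at least $\theta\sqrt\tau/2$ of them are active. Let $\mathcal G$ be the set of bundles selected by some level above $r$. By (12) and $B/\ell=o(\sqrt\tau)$,
$$|\mathcal G|\ge d-Z\sqrt\tau+\frac\theta2\sqrt\tau-o(\sqrt\tau).\tag{13}$$

*Step 2: Few bundles are available.* Every $g\in\mathcal G$ is closed at level $r$ and open later. By (2), (9), and $d\le\sqrt{2\tau\ell}$,
$$\frac{\kappa e^{-h(d)}}{\sqrt\ell}\le F(r-1)<S_g(r-1)\le n_g.\tag{14}$$
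Let $j_g$ be the largest level in $\{1,\dots,r-1\}$ that selects $g$, if there is one. Each of the following subsets of $\mathcal G$ has size $o(\sqrt\tau)$.

- *Bundles with $n_g>\ell$.* There are at most $B/\ell$ of them.
- *Bundles for which $j_g$ does not exist.* Their loads $S_g(r-1)$ sum to at most $\Lambda\le\sqrt\tau e^{-\ell}$. By (14), their number is $O(\sqrt{\tau\ell}\,e^{h(d)-\ell})$, and $h(d)\le(1-2\varepsilon)^2\ell$.
- *Bundles with $h(\tau-j_g)>L+h(d)+\ln\ell$.* Let $j$ be the largest $j_g$ among them. By (8), their loads $S_g(r-1)$ sum to at most $NF(j)\le\sqrt\tau e^{-h(d)}/\ell$. By (14), their number is $O(\sqrt{\tau/\ell})$.

Every remaining bundle satisfies $\alpha Nf(j_g)\le S_g(r-1)\le\ell$. Together with the second bound in (8), this gives
$$L-2\ln\ell\le h(\tau-j_g)\le L+h(d)+\ln\ell.\tag{15}$$

Put $D_1=(1-\varepsilon)D$. We have $L-2\ln\ell\ge(1-\varepsilon)^2\ell\ge h(D_1)$. So $h$ has slope at least $h'(D_1)$ on the range described by (15). Hence at most $1+(h(d)+3\ln\ell)/h'(D_1)$ levels satisfy (15). By regularity, each level selects at most two bundles, one for each quality class.

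By (7) and the monotonicity of $h(u)/u^2$,
$$\frac{2h(d)}{h'(D_1)}\le\frac{D_1h(d)}{h(D_1)}\le\frac{d^2}{D_1},\qquad\frac{\ln\ell}{h'(D_1)}\le\frac{\tau\ln\ell}{D_1}=o(\sqrt\tau).$$
We conclude that
$$|\mathcal G|\le\frac{d^2}{D_1}+o(\sqrt\tau).\tag{16}$$

*Step 3: Contradiction.* Since $d/D_1\le1-\varepsilon$, inequalities (13) and (16) imply $\varepsilon d=O(\sqrt\tau)$. Thus $d^2/D_1=o(\sqrt\tau)$, and (16) gives $|\mathcal G|=o(\sqrt\tau)$. But $d>Z\sqrt\tau$, so (13) gives $|\mathcal G|\ge(\theta/2-o(1))\sqrt\tau$. This is a contradiction.

Letting $\varepsilon\downarrow0$ in both bounds proves that $B^*\sim D$. ∎

### D. Proof of Theorem 3

Both lower bounds follow from (5). In part (b), we use that $N/\sqrt\tau=e^L\ge e^\ell$ is bounded away from zero.

*Upper bound in (a).* Post one low task with capacity $n=\theta N/(1-\tau^{-1/2})\le N$. If $T\ge n$, we are done. Otherwise, all sufficiently high levels are active by (2), and some level is inactive because $T<N$. Let $r$ be the last inactive level. Then
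$$T=S_1(r-1)+N(1-F(r))>nF(r-1)+n(1-F(r))=n(1-f(r))\ge\theta N.$$

*Upper bound in (b).* By passing to subsequences, we may assume that either $L$ or $\tau-L$ is bounded. If $L$ is bounded, one low task with capacity $N=O(\sqrt\tau)$ is always open and hires everyone.

If $\tau-L$ is bounded, then $\Lambda=\Theta(\sqrt\tau)$. Use the design and the window $W$ of Appendix C, now with
$$M=\lceil2\mu\sqrt\tau\rceil,\qquad j=\lfloor\tau-\mu\sqrt\tau\rfloor,$$
where $\mu>Z$ is a constant. Relations (10) and (11) did not require $\ell\to\infty$.

By (7) and (8), $F(j)\le e^{-\mu^2/2}$, whereas $\Lambda/M\ge\kappa/\mu$. So $T_j=\Lambda$ for large $\mu$. By (10), an inactive level in $W$ would give $M\le(\mu+C)\sqrt\tau$, with $C$ independent of $\mu$. This fails for large $\mu$. Hence $T\ge\theta N$ with $B=O(\sqrt\tau)$. ∎

### E. Proof of Theorem 4

*Upper bound.* Fix $z>z_\theta$, and choose $\tau$ such that $Ne^{-\tau}=2z\Phi(-z)\sqrt\tau$. Then $\tau\sim\ln N$. Post $M=\lceil2z\sqrt\tau\rceil$ low tasks with capacities in $(1,1+1/N)$ and no ties. Each initial load is $\Lambda/M\to\Phi(-z)$.

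Let $k_1$ be the first active level, and let $k_2$ be the first level with $F(k_2-1)\ge\Lambda/M$. By (2) and (3), both equal $\tau-(z+o(1))\sqrt\tau$.

At every level in $[k_2,k_1+M-1]$, some task has not yet been selected by a positive level, and that task is open. These levels have total probability $2\Phi(z)-1+o(1)>\theta$. Hence $B^*\le(2z+o(1))\sqrt{\ln N}$. Now let $z\downarrow z_\theta$.

*Lower bound.* Consider any $\tau\ge\tau_0$ and any designs with $T\ge\theta N$ and $B=O(\sqrt{\ln N})$. The sequence in Lemma 1 satisfies
$$\sum_kx_kf(k)\ge\theta-e^{-\tau}-o(1)>0.$$
So $J(x)\ge\alpha$, and (4) gives $\Lambda=O(\ln N)$. Hence $\tau\ge(1-o(1))\ln N$.

The support of $x$ has at most $B$ levels and has probability at least $\theta-o(1)$. By (3) and the unimodality of $f$, such a set has at least $(2z_\theta-o(1))\sqrt\tau$ levels. Therefore
$$B\ge(2z_\theta-o(1))\sqrt\tau\ge(2z_\theta-o(1))\sqrt{\ln N}.$$

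*Location.* If $B^*=O(\sqrt{\ln N})$, the preceding argument gives $\tau=\Theta(\ln N)$. Thus $L\to\infty$ and $B^*=O(\sqrt\tau)$. Theorem 1(b) rules out $L-\tau\to\infty$ along any subsequence, and Theorem 2 rules out $\tau-L\to\infty$. So
$$\tau=L+O(1)=\ln N-\tfrac12\ln\ln N+O(1).$$
The converse follows from Theorem 3(b). ∎

### F. Proof of Theorem 5

In this proof, $u\approx v$ means $u/v=N^{o(1)}$. Since $f(k)/f(k-1)=\tau/k$, we have
$$F(k)\le(1+\tau)F(k-1)\quad(k\ge1),\qquad F(k)\le(1+\tau)f(k)\quad(k\le\tau).\tag{17}$$
Note that $1+\tau\approx1$.

*Step 1: An open task is selected promptly.* Suppose that task $m$ is open at level $k$, and that $F(k-1)\le N^{-\delta}$ for a constant $\delta>0$. By (17), $F(k+M)\to0$, so $k+M\le\tau$. Thus
$$f(i)\approx F(i)\approx F(k-1)\qquad\text{for }k\le i\le k+M.$$

A task $m'$ selected by one of these levels $i$ receives at least $Nf(i)/M\approx NF(k-1)$ workers. This exceeds $n_{m'}F(k+M)$, because $\beta_{m'}<1$. So $m'$ is closed at the remaining levels up to $k+M$.

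Task $m$ stays open until it is selected. Until then, every level is active and closes at least one other task. Hence task $m$ is selected by one of the levels $k,\dots,k+M-1$. It receives a number of workers $\approx NF(k-1)$, and it is closed at the next level.

*Step 2: Induction.* Put $b=1-\beta_m$. Suppose that, for some level $i$ and some fixed integer $j\ge0$,
$$S_m(i)\approx N^{1-t+jb}\quad\text{and task }m\text{ is closed at level }i+1.\tag{18}$$
This holds for $i=j=0$, because $S_m(0)=N^{1-t}/M>n_mF(0)$.

Let $y=S_m(i)/n_m\approx N^{(j+1)b-t}$. The exponent is nonzero by assumption.

- If it is positive, then $y>1$, and task $m$ never reopens.
- If it is negative, the task reopens at the first level $k$ with $F(k-1)\ge y$. Since $F(k-2)<y$, (17) gives $F(k-1)\approx y$. By Step 1, the next selection raises the load to a value $\approx Ny$, and (18) holds with $j+1$ in place of $j$.

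The process therefore stops at $j=\lfloor t/b\rfloor$. This is a fixed number of steps, so the accumulated error is a factor $N^{o(1)}$. Hence $S_m(\infty)=N^{1-(t\bmod b)+o(1)}$. ∎
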